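# Local Rank Stability for Reconstructed Curves: A Short Counting Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Errors in reconstructed predictors reorder the neighbors used by a rank-weighted functional smoother. Bouabsa and Alshahrani bounded the resulting local rank displacement and deduced that the smoother is asymptotically equivalent to its exact-curve version. We give a short, self-contained proof of their full theorem. A displacement of $R$ places produces at least $2^R$ clusters of exact distances, and the binomial theorem bounds the expected number of clusters. The only probability inequalities needed are those of Markov and Chebyshev. The argument gives a finite-sample bound for every continuous distance distribution, replaces $\log n$ by $\log k$ in the rate, and removes the condition $k/\log n\to\infty$. It also applies to Brownian predictors, which the original hypotheses exclude.

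**Keywords:** functional regression; nearest neighbors; reconstructed curves; rank displacement; first-moment method; small-ball probability

**MSC:** 62G08; 62R10; 62G30

## 1. Introduction

A nearest-neighbor smoother for functional data orders $n$ sample curves by their distance to a target and averages the responses of the first $k$. When the curves are recovered from discrete or noisy measurements, this ordering is computed with error. One then wants to know how far the relevant ranks can move, and whether the movement affects the fitted value at the scale $k^{-1/2}$ of the response noise.

For fully observed curves, consistency and rates are studied by Laloë [1], Burba et al. [2], Biau et al. [3], and Lian [4]. Györfi et al. [5] treat general metric spaces. Forzani et al. [6] obtain consistency and rates from discretely sampled curves, and Xing et al. [7] analyze randomly perturbed inputs.

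Bouabsa and Alshahrani [8] compare the exact and reconstructed smoothers on a single sample. Let $\delta_n$ bound the distance errors, and let $h_n$ be the radius of the ball of probability $2k/n$ around the target. Their main probabilistic result ([8], Theorem 7) assumes polynomial small-ball probabilities and a bound on the radial density. It shows that the largest relevant rank displacement, divided by $k$, is $O_p(\delta_n/h_n+\log n/k)$, and it gives conditions under which the two fitted values differ by $o_p(k^{-1/2})$. Theirs is the only earlier proof of this theorem known to us.

We prove the whole theorem by a simpler route. If one of the first $k$ neighbors in either ordering moves by $R$ places, then $R+1$ consecutive exact distances lie in an interval of length $2\delta_n$, and the first of them has exact rank at most $k$. Joining this first point to any subset of the others gives $2^R$ tight clusters. The expected number of such clusters in the sample takes one line to bound. Table 1 compares the two proofs.

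**Table 1.** Steps in the two proofs of the local rank-stability theorem.

| Step | Proof in [8] | Proof Given Here |
|---|---|---|
| Geometry of the orderings | Order-statistic bound and a separate analysis of pairwise reversals | Order-statistic bound alone |
| Neighborhood radius | Multiplicative Chernoff bound | Chebyshev's inequality |
| Largest displacement | Conditional binomial law, Bernstein's inequality, union bound, and removal of a square-root term | One expected count and Markov's inequality |
| Polynomial and density hypotheses | Used inside the tail argument, on enlarged balls | Used afterwards, in one line |
| Passage to fitted values | Lipschitz weights and a bias–variance bound | The same argument |

The underlying devices are not new. The largest number of points in a moving interval is the scan statistic studied by Naus [9] and Penrose [10]. Counting subsets to obtain tail bounds appears in Chvátal [11], Schmidt et al. [12], and Impagliazzo and Kabanets [13]; Mulzer [14] gives an exposition. The stability of order statistics under uniform perturbation is classical and is also used in [8]. Our contribution is the reduction of the rank-stability theorem to a single count of this kind.

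Section 2 fixes the setting. Sections 3 and 4 contain the complete proof and invoke no result from the references. Section 5 derives three by-products, including the other principal result of [8], its joint assignment certificate. Sections 6 and 7 discuss scope and conclude.

## 2. Model, Rank Weights, and Assumptions

We use the setting of [8]. Fix a target $x$ in a separable Hilbert space, and let $(X_i,Y_i)$, $1\le i\le n$, be independent and identically distributed with $Y_i=m(X_i)+\varepsilon_i$. Given reconstructions $\widetilde X_i$ and $\tilde x$, put

$$D_i=\|X_i-x\|,\qquad \widetilde D_i=\|\widetilde X_i-\tilde x\|,\qquad \mathcal E_\delta=\Big\{\max_i|\widetilde D_i-D_i|\le\delta\Big\}.$$

The two lists of distances have order statistics $D_{(j)},\widetilde D_{(j)}$ and ranks $r_i,\tilde r_i$, with ties resolved by index. Thus $D_i=D_{(r_i)}$ and $\widetilde D_i=\widetilde D_{(\tilde r_i)}$.

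For $2\le k<n$, the weights and the two estimators are

$$v_j=\frac{2(k+1-j)_+}{k(k+1)},\qquad w_i=v_{r_i},\quad \widetilde w_i=v_{\tilde r_i},\qquad \widehat m_k=\sum_i w_iY_i,\quad \widetilde m_k=\sum_i\widetilde w_iY_i. \tag{1}$$

The $v_j$ sum to one. The local displacement is defined by

$$I_n=\{i:\min(r_i,\tilde r_i)\le k\},\qquad R_n=\max_{i\in I_n}|r_i-\tilde r_i|,\qquad \rho_n=R_n/k.$$

In [8], the last two quantities are written $R_n^{\mathrm{loc}}$ and $\rho_n^{\mathrm{loc}}$.

The probabilistic statements use the following assumptions, all of which are made in [8].

- **(A1)** The function $F(t)=\mathbb P(D_i\le t)$ is positive for $t>0$. It is also continuous, which is equivalent to the $D_i$ being almost surely distinct.
- **(A2)** The predictors and reconstructions are measurable with respect to a sigma-field $\mathcal G_n$. Given $\mathcal G_n$, the $\varepsilon_i$ are independent and centered, with variances $\sigma^2(X_i)$.
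- **(A3)** There are constants $r_0>0$, $0<\beta\le1$, $L$, and $\bar\sigma$ such that $|m(z)-m(x)|\le L\|z-x\|^\beta$ and $\sigma^2(z)\le\bar\sigma^2$ whenever $\|z-x\|\le r_0$.
- **(A4)** The sequences $k=k_n$ and $\delta_n\ge0$ are deterministic, with $k\to\infty$, $k/n\to0$, and $\mathbb P(\mathcal E_{\delta_n})\to1$.

For $2k<n$, set

$$h_n=\inf\{t:F(t)\ge 2k/n\},\qquad \theta_n=\sup_{0\le t\le h_n}\frac{F(t+2\delta_n)-F(t)}{F(h_n)}. \tag{2}$$

Continuity gives $F(h_n)=2k/n$ and $h_n>0$. Positivity of $F$ and $k/n\to0$ give $h_n\to0$. The number $\theta_n$ compares the mass of a shell of width $2\delta_n$ with the mass of the neighborhood.

## 3. Deterministic Rank Displacement

An observation can change rank only across a short stretch of the sorted distances.

**Lemma 1** (Displacement and spacing)**.** *On $\mathcal E_\delta$, every index $i$ satisfies*

$$|D_{(\tilde r_i)}-D_{(r_i)}|\le2\delta. \tag{3}$$

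**Proof.** Each order statistic is nondecreasing in every coordinate and commutes with the addition of a constant. Hence $|\widetilde D_{(j)}-D_{(j)}|\le\delta$ for all $j$. Both $D_{(\tilde r_i)}$ and $D_{(r_i)}=D_i$ are therefore within $\delta$ of $\widetilde D_{(\tilde r_i)}=\widetilde D_i$. □

In particular, if $i\in I_n$, then $j=\min(r_i,\tilde r_i)$ satisfies

$$j\le k,\qquad D_i\le D_{(j+|r_i-\tilde r_i|)}\le D_{(j)}+2\delta. \tag{4}$$

## 4. Local Rank Stability and Paired Equivalence

**Theorem 1** (Local rank stability and resolution)**.** *Part (i) holds for every sample and every $2\le k<n$. For the other parts, assume (A1)–(A4).*

*(i) The weights satisfy*

$$\sum_i|\widetilde w_i-w_i|\le4\rho_n,\qquad \sum_i(\widetilde w_i-w_i)^2\le\frac{8\rho_n^2}{k}.$$

*(ii) Let $B_n=\rho_n\{(h_n+\delta_n)^\beta+k^{-1/2}\}$. If $\delta_n\to0$, then $\widetilde m_k-\widehat m_k=O_p(B_n)$, and the difference vanishes when $B_n=0$. Consequently, $\rho_n\{1+\sqrt k(h_n+\delta_n)^\beta\}\to_p0$ implies $\sqrt k(\widetilde m_k-\widehat m_k)\to_p0$.*

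*(iii) Whenever $2k<n$,*

$$\mathbb P\left\{\rho_n>3\Big(\theta_n+\frac{\log k}{k}\Big)\right\}\le\frac4k+\mathbb P(\mathcal E_{\delta_n}^c). \tag{5}$$

*(iv) Suppose that $F(t)\sim c_xt^d$ as $t\downarrow0$, with $c_x>0$ and $d\ge1$, and that $D_i$ has a density bounded by $Ct^{d-1}$ on some interval $(0,t_0)$. If $\delta_n=o(h_n)$, then*

$$\rho_n=O_p\left(\frac{\delta_n}{h_n}+\frac{\log k}{k}\right). \tag{6}$$

*If also $\sqrt k\,h_n^\beta=O(1)$, then $\sqrt k(\widetilde m_k-\widehat m_k)\to_p0$.*

**Proof.** We drop the subscript $n$ from $h,\delta,\theta,R,\rho$. Put $\Delta_i=\widetilde w_i-w_i$.

(i) By (1), $|v_j-v_{j'}|\le2|j-j'|/k^2$. Hence $|\Delta_i|\le2\rho/k$ for the at most $2k$ indices in $I_n$, and $\Delta_i=0$ for the others. Both bounds follow.

(ii) The number of $D_i$ in $[0,h]$ has mean $2k$ and variance at most $2k$. By Chebyshev's inequality, it is less than $k$ with probability at most $2/k$. Thus the event $A=\mathcal E_\delta\cap\{D_{(k)}\le h\}$, which belongs to $\mathcal G_n$, satisfies

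$$\mathbb P(A^c)\le\frac2k+\mathbb P(\mathcal E_\delta^c). \tag{7}$$

On $A$, (4) gives $D_i\le h+2\delta$ for all $i\in I_n$, and $h+2\delta\le r_0$ for large $n$. Since $\sum_i\Delta_i=0$, we have $\widetilde m_k-\widehat m_k=\sum_i\Delta_i\{m(X_i)-m(x)+\varepsilon_i\}$. Part (i), (A2), and (A3) then give, on $A$,

$$\mathbb E[(\widetilde m_k-\widehat m_k)^2\mid\mathcal G_n]\le\{4\rho L(h+2\delta)^\beta\}^2+\frac{8\bar\sigma^2\rho^2}{k}\le KB_n^2,$$

where $K=64L^2+8\bar\sigma^2$. If $B_n=0$, the difference is zero by (i). The conditional Markov inequality now yields $\mathbb P(|\widetilde m_k-\widehat m_k|>MB_n)\le K/M^2+\mathbb P(A^c)$ for every $M>0$, which proves (ii).

(iii) For an index $i$ and a possibly empty set $S\subseteq\{1,\dots,n\}\setminus\{i\}$, call $(i,S)$ a *cluster* if

$$D_i\le h\qquad\text{and}\qquad D_i<D_l\le D_i+2\delta\quad\text{for all }l\in S.$$

Let $Z$ be the number of clusters. By independence and (2), a given pair is a cluster with probability

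$$\int_{[0,h]}\{F(t+2\delta)-F(t)\}^{|S|}\,dF(t)\le\frac{2k}{n}\Big(\frac{2k\theta}{n}\Big)^{|S|}.$$

Summing over $i$ and $S$ gives

$$\mathbb EZ\le2k\Big(1+\frac{2k\theta}{n}\Big)^{n-1}\le2k\,e^{2k\theta}. \tag{8}$$

On $A$, apply (4) to an index attaining $R$. This gives a rank $j$ with $D_{(j)}\le h$ and $D_{(j+R)}\le D_{(j)}+2\delta$. The observation of rank $j$ forms a cluster with every subset of the next $R$ observations, so

$$Z\ge2^R\qquad\text{on }A. \tag{9}$$

Because $2^3>e^2$, the event $A\cap\{R>3(k\theta+\log k)\}$ forces $Z>k^2e^{2k\theta}$. By (8) and Markov's inequality, its probability is at most $2/k$. Adding (7) proves (5).

(iv) For large $n$, the density bound gives $\theta\le2C\delta(h+2\delta)^{d-1}/F(h)=O(\delta/h)$, so (5) implies (6). In particular, $\rho\to_p0$. If $\sqrt k\,h^\beta$ is bounded, so is $\sqrt k(h+\delta)^\beta$, and (ii) gives the last assertion. □

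Theorem 1 contains every assertion of Theorem 7 in [8]. That theorem consists of part (i), part (ii) with the additional hypothesis $\rho_n\to_p0$, and part (iv) with $\log n$ in place of $\log k$. Its final equivalence is stated under the stronger conditions $k/\log n\to\infty$ and $\sqrt k\,h_n^\beta\to0$.

## 5. Further Consequences

Nothing in this section is needed for Theorem 1.

### 5.1. The Joint Assignment Certificate

Lemma 1 also yields Theorem 2 of [8]. As in that paper, define

$$\ell_i=1+\#\{l:\widetilde D_l<\widetilde D_i-2\delta\},\qquad u_i=\#\{l:\widetilde D_l\le\widetilde D_i+2\delta\}.$$

Let $\Pi_\delta$ consist of the permutations with $\ell_i\le\pi(i)\le u_i$ for all $i$. Write $P_-$ and $P_+$ for the minimum and maximum of $\sum_iY_iv_{\pi(i)}$ over $\Pi_\delta$. By definition, these extrema solve linear assignment problems with costs $\pm Y_iv_j$ and with the entries $j\notin[\ell_i,u_i]$ forbidden. Finally, put

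$$q_i=\max\{|v_{\ell_i}-v_{\tilde r_i}|,|v_{u_i}-v_{\tilde r_i}|\},\qquad \mathcal R_Y=\max_iY_i-\min_iY_i.$$

**Proposition 1** (Certificate of Bouabsa and Alshahrani)**.** *We have $\Pi_\delta\neq\emptyset$ and, on $\mathcal E_\delta$,*

$$|\widetilde m_k-\widehat m_k|\le\max\{P_+-\widetilde m_k,\ \widetilde m_k-P_-\}\le\mathcal R_Y\min\Big\{1,\frac12\sum_iq_i\Big\}.$$

**Proof.** The condition $\ell_i\le j\le u_i$ says exactly that $|\widetilde D_{(j)}-\widetilde D_{(\tilde r_i)}|\le2\delta$. This always holds for $j=\tilde r_i$. On $\mathcal E_\delta$, it holds for $j=r_i$ by Lemma 1 with the two lists exchanged, since the proof of that lemma allows ties. This gives nonemptiness and the first inequality.

For $\pi\in\Pi_\delta$, the numbers $v_{\pi(i)}-v_{\tilde r_i}$ sum to zero. Their absolute values are at most $q_i$ because $v$ is monotone. Their positive and negative parts therefore have a common total $\tau\le\min\{1,\frac12\sum_iq_i\}$, and $|\sum_iY_iv_{\pi(i)}-\widetilde m_k|\le\tau\mathcal R_Y$. □

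### 5.2. Sharpness of the Resolution Term

**Proposition 2** (A worst-case reconstruction)**.** *Let $\delta>0$, and suppose that the $D_i$ are positive and distinct, with $D_{(k)}\le h$. There is a reconstruction depending only on the predictors for which $\mathcal E_\delta$ holds and*

$$\rho_n\ge\frac{2\delta}{h+2\delta}-\frac1k.$$

**Proof.** Cover $[0,h]$ by $\lfloor h/(2\delta)\rfloor+1$ half-open intervals of length $2\delta$. One of them contains $s\ge2k\delta/(h+2\delta)$ of the $k$ smallest distances, with ranks $j,\dots,j+s-1$, say. Keep $\tilde x=x$ and move the curve of rank $j$ radially outward by $\delta$. Move each other curve $X_l$ radially inward by $\min(\delta,D_l)$. All other curves of exact rank at most $j+s-1$ now strictly precede the curve that was moved outward. Its rank has therefore increased by at least $s-1$. □

Thus the term $\delta_n/h_n$ in (6) has the correct order whenever it dominates. Moreover, a uniform error bound alone cannot ensure $\rho_n\to_p0$ unless $\delta_n=o(h_n)$. A particular reconstruction method may behave better than this worst case.

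### 5.3. Exponential Small-Ball Probabilities

For another design, one only has to estimate $\theta_n$.

**Corollary 1** (Log-concave small balls)**.** *Assume (A1)–(A4). Suppose that $\phi=-\log F$ is convex on $(0,\infty)$ and that $\phi(t)\asymp t^{-a}$ as $t\downarrow0$, for some $a>0$. If $\delta_n=o(h_n^{1+a})$, then*

$$\rho_n=O_p\left(\frac{\delta_n}{h_n^{1+a}}+\frac{\log k}{k}\right).$$

*If also $\sqrt k\,h_n^\beta=O(1)$, then $\sqrt k(\widetilde m_k-\widehat m_k)\to_p0$.*

**Proof.** Put $b=1+1/a$. The function $\phi$ is convex, nonnegative, and nonincreasing. It is therefore locally Lipschitz on $(0,\infty)$, and for almost every small $t$,

$$|\phi'(t)|\le2\phi(t/2)/t\le C'\phi(t)^b.$$

Hence $F'\le C'\phi^be^{-\phi}$ almost everywhere near zero. The right side is nondecreasing in $t$ as long as $\phi(t)>b$. For large $n$ and $0\le t\le h_n$, it follows that

$$F(t+2\delta_n)-F(t)\le\gamma_nF(h_n+2\delta_n),\qquad \gamma_n=2C'\delta_n\phi(h_n)^b=O(\delta_n/h_n^{1+a}).$$

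Since $F(h_n+2\delta_n)\le(1+\theta_n)F(h_n)$, we obtain $\theta_n\le\gamma_n(1+\theta_n)$. As $\gamma_n\to0$, this gives $\theta_n=O(\gamma_n)$. Parts (iii) and (ii) of Theorem 1 finish the proof. □

For example, let $X$ be standard Brownian motion in $L^2[0,1]$ and let $x=0$. Gaussian measures are log-concave [15], so $\phi$ is convex, and $\phi(t)\sim1/(8t^2)$; see [16]. Hence $h_n\asymp\{\log(n/(2k))\}^{-1/2}$. Under (A2)–(A4), paired equivalence holds whenever

$$k=O\big((\log n)^\beta\big),\qquad \delta_n=o\big((\log n)^{-3/2}\big).$$

In this range $\log n/k$ does not tend to zero, so the replacement of $\log n$ by $\log k$ is needed for the conclusion.

## 6. Discussion

The simplification comes from attaching each cluster to its lowest point. The displaced observation itself may have exact rank greater than $k$, so an argument centered on it requires an enlarged ball. The lowest point in (4) has exact rank at most $k$, and on $A$ it lies in a ball of mass exactly $2k/n$. Counting this point together with the subsets above it controls the location and the size of a crowded interval in one expectation.

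The count (8) evaluates a binomial generating function at a fixed argument. It is thus related to the exponential-moment method behind Bernstein's inequality, but it needs no centering, variance term, or optimization. Parts (i) and (ii) follow the elementary computation of [8], written out here so that nothing is imported. The weakening of $\sqrt k\,h_n^\beta\to0$ to boundedness is already implicit in that computation.

The probability $4/k$ in (5) was chosen for brevity and is not sharp. We make no optimality claim for the logarithmic term. As in [8], the error allowance $\delta_n$ must be supplied by the measurement model. The confidence intervals of that paper are separate results and are not treated here.

## 7. Conclusions

The local rank-stability theorem of Bouabsa and Alshahrani follows from the spacing inequality (3), the cluster bounds (8) and (9), and a conditional second moment. This proof recovers the full theorem under weaker conditions on $k$. Its finite-sample form depends on the design only through the shell ratio $\theta_n$, so the same argument covers polynomial small balls and Brownian predictors.

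## References

1. Laloë, T. A k-nearest neighbor approach for functional regression. *Stat. Probab. Lett.* **2008**, *78*, 1189–1193.
2. Burba, F.; Ferraty, F.; Vieu, P. k-Nearest Neighbour method in functional nonparametric regression. *J. Nonparametr. Stat.* **2009**, *21*, 453–469.
3. Biau, G.; Cérou, F.; Guyader, A. Rates of convergence of the functional k-nearest neighbor estimate. *IEEE Trans. Inf. Theory* **2010**, *56*, 2034–2040.
4. Lian, H. Convergence of nonparametric functional regression estimates with functional responses. *arXiv* **2011**, arXiv:1111.6230.
5. Györfi, L.; Pestov, V.G.; Walk, H.; Weiss, R. On k-nearest-neighbor regression in metric spaces. *arXiv* **2026**, arXiv:2610.41896.
6. Forzani, L.; Fraiman, R.; Llop, P. Nonparametric regression based on discretely sampled curves. *REVSTAT Stat. J.* **2020**, *18*, 1–26.
7. Xing, Y.; Song, Q.; Cheng, G. Predictive power of nearest neighbors algorithm under random perturbation. *Proc. Mach. Learn. Res.* **2021**, *130*, 496–504.
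8. Bouabsa, W.; Alshahrani, F. Functional regression with reconstructed curves: Local rank stability and optimized confidence certificates. *Mathematics* **2026**, *14*, 3969.
9. Naus, J.I. The distribution of the size of the maximum cluster of points on a line. *J. Am. Stat. Assoc.* **1965**, *60*, 532–538.
10. Penrose, M.D. Focusing of the scan statistic and geometric clique number. *Adv. Appl. Probab.* **2002**, *34*, 739–753.
11. Chvátal, V. The tail of the hypergeometric distribution. *Discrete Math.* **1979**, *25*, 285–287.
12. Schmidt, J.P.; Siegel, A.; Srinivasan, A. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.* **1995**, *8*, 223–250.
13. Impagliazzo, R.; Kabanets, V. Constructive proofs of concentration bounds. In *Proceedings of APPROX and RANDOM 2010*; Springer: Berlin, Germany, 2010; pp. 617–631.
14. Mulzer, W. Five proofs of Chernoff's bound with applications. *arXiv* **2018**, arXiv:1801.03365.
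15. Borell, C. Convex measures on locally convex spaces. *Ark. Mat.* **1974**, *12*, 239–252.
16. Li, W.V.; Shao, Q.-M. Gaussian processes: Inequalities, small ball probabilities and applications. In *Stochastic Processes: Theory and Methods*; Handbook of Statistics, Volume 19; North-Holland: Amsterdam, The Netherlands, 2001; pp. 533–597.
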